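# One sign that the feature ODE cannot see separates polynomial from superpolynomial learning times in a wide cosine MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature ODE of Turnbull, Ottlik and Simon predicts the loss curve of a shallow MLP from the magnitudes of the target's Hermite coefficients. We show that no theory using only those magnitudes can be right in general. We study population gradient flow for an infinitely wide cosine MLP on two-dimensional Gaussian data of covariance $\gamma I$, as $\gamma\to0$. We construct two polynomials that differ only in the sign of one arbitrarily small Hermite coefficient. The MLP learns almost all of the first by time $1/\gamma$, and almost none of the second before time $\exp(\gamma^{-1/3})$. The feature ODE gives both the same polynomial learning time, whose exponent we can make as large as we like. A plateau of the same length already occurs for a quartic with three Hermite terms.

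| Target | MLP | Feature ODE |
|---|---|---|
| $f_+$ | loss $\le\delta$ from time $\gamma^{-1}$ | loss $\ge1-\delta$ until $\gamma^{-M}$, and $\le\delta$ from $\gamma^{-M'}$ |
| $f_-$ | loss $\ge1-\delta$ until $\exp(\gamma^{-1/3})$ | the same curve as for $f_+$ |

**Table 1: The feature ODE can be late by any power of $1/\gamma$, and early by more than every power.** Losses are relative to their initial value. The tolerance $\delta$ and the exponent $M$ are chosen first, then the targets, and then $\gamma$ is taken small (Theorem 1).

## 1 Introduction

What must we know about a target function to predict when a shallow MLP will learn it? Turnbull, Ottlik and Simon [1] propose an economical answer for Gaussian data with small variances $\gamma_i$. Expand the target as $f^*=\sum_\alpha v_\alpha h_\alpha(z)$, in orthonormal Hermite polynomials of the normalized coordinates $z_i=x_i/\sqrt{\gamma_i}$. Their *feature ODE* is gradient flow on

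$$
\mathcal L=\frac12\sum_\alpha\Big(v_\alpha-\tilde c_\alpha b_\alpha\prod_i a_i^{\alpha_i}\Big)^2,
\qquad \tilde c_\alpha=\sqrt{c_{|\alpha|}}\prod_i\gamma_i^{\alpha_i/2},
\tag{1}
$$

started from $a_i=a_0>0$ and $b_\alpha=0$. The constants $c_\ell>0$ describe the activation. The ODE is derived from a surrogate model, deep polynomial regression (DPR), and it roughly matches experiments on low-order Hermite polynomials and staircases. Its authors observe that neuron specialization can reduce its accuracy. They hope to reach more complicated targets through DPR and more general ODEs.

We prove a limit on that program. Replacing $(v_\alpha,b_\alpha)$ by $(-v_\alpha,-b_\alpha)$ maps solutions of (1) to solutions with the same loss. The feature ODE is therefore *sign-blind*: its prediction depends on the target only through the numbers $|v_\alpha|$. Recalibrating its constants or rescaling its clock does not change this.

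Single Hermite terms and the staircases $z_1+z_1z_2+\cdots$ cannot test sign-blindness. For them, every change of signs is a symmetry of the MLP, obtained by reflecting coordinates or negating the output.

For other targets, one sign can control almost the entire loss. We show this for an infinitely wide network with the cosine activation and two coordinates of equal variance. That activation and covariance also appear in the experiments of [1]. Both layers are trained together, and our targets satisfy the parity criterion under which (1) was derived.

## 2 Related works

**Mean-field convergence.** Our network is the usual mean-field limit [2, 3]. The global convergence results of Chizat and Bach [3] give no rate. Mahankali et al. [4] obtain polynomial rates with fixed readouts and a quartic activation, under compatibility conditions between the target and the activation. For a single neuron, the importance of a monotone population loss is well known [5]. One might expect infinitely many neurons, with readouts free to take either sign, to remove the need for such conditions. Our example shows that they need not do so in time polynomial in $1/\gamma$.

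**Failure of wide networks.** The closest precedent for our lower bound is due to Boursier and Flammarion [6]. They show that early alignment can drive ReLU networks of any width to a spurious stationary point on a three-point dataset. The idea that early training can use up all the available neurons is theirs. Their setting has a nonsmooth activation and a conservation law that fixes the sign of each readout. Our activation is analytic, the data are Gaussian, and no such law fixes the signs. Wojtowytsch and E [7] derive polynomial lower bounds on loss decay from approximation obstructions in high dimension. Our slow target is arbitrarily close to one that the same network learns quickly.

**Plateaus and rare neurons.** We view neurons as climbing their correlation with the residual, as in alternating gradient flows [8]. Ren et al. [9] show that the best-initialized neurons set transition times. Glasgow, Wu and Bruna [10, §5.3] discuss the amplification of rare neurons at infinite width. Our upper bound uses both ideas. Berthier, Montanari and Zhou [11] predict degree-by-degree learning in a related model. Gerbelot and Mourrat [12] prove the first stages of that prediction, assuming positive Hermite coefficients.

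**MLPs and trainable kernels.** Abedsoltan et al. [13] separate the sample complexity of norm-constrained MLPs from that of an adaptive kernel method on clustered data. Our separation concerns the gradient flow itself, and it applies to every sign-blind predictor. We know of no earlier separation of this kind.

## 3 Two targets with one feature ODE

Let $x\sim\mathcal N(0,\gamma I_2)$, $z=x/\sqrt\gamma$ and $\sigma(y)=\sqrt2\cos(y+\pi/4)$. At infinite width, the $\mu$P network of [1] is $f_t(x)=\mathbb E[b\,\sigma(w\cdot x)]$. The expectation is over neurons, which start from $w\sim\mathcal N(0,I_2/2)$ and $b=0$ and follow

$$
\dot b=\mathbb E_x[(f^*-f_t)\,\sigma(w\cdot x)],\qquad
\dot w=b\,\mathbb E_x[(f^*-f_t)\,\sigma'(w\cdot x)\,x].
\tag{2}
$$

Norms and inner products of functions are in Gaussian $L^2$. The loss is $\mathcal L=\frac12\|f^*-f_t\|^2$. For every model, we write $\hat{\mathcal L}(t)=\mathcal L(t)/\mathcal L(0)$ for the relative loss. Targets are functions of $z$. Neither they nor the constants $a_0,c_\ell$ depend on $\gamma$.

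The parity criterion of [1] forbids two target multi-indices of equal order from differing in parity at exactly two coordinates. All our multi-indices have two odd entries, so the criterion holds.

**Theorem 1.** *For every $\delta\in(0,\frac12)$ and $M\ge1$, there are a number $M'$ and polynomials $f_+,f_-$ with $\|f_+-f_-\|\le\delta\|f_+\|$, whose Hermite coefficients agree except for the sign of the coefficient of $z_1z_2$, such that the following hold for all sufficiently small $\gamma$.*

1. *On $f_+$, the MLP (2) has $\hat{\mathcal L}(t)\le\delta$ for all $t\ge1/\gamma$.*
2. *On $f_-$, the MLP (2) has $\hat{\mathcal L}(t)\ge1-\delta$ for all $t\le\exp(\gamma^{-1/3})$.*
3. *The feature ODE has the same loss curve on both. It satisfies $\hat{\mathcal L}(t)\ge1-\delta$ for $t\le\gamma^{-M}$ and $\hat{\mathcal L}(t)\le\delta$ for $t\ge\gamma^{-M'}$.*

A sign-blind predictor must give one answer for both targets, which yields the following.

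**Corollary 2.** *In the setting of Theorem 1, consider any sign-blind predictor, with arbitrary dependence on $\gamma$. At each time in $[1/\gamma,\exp(\gamma^{-1/3})]$, it misses the MLP's relative loss by at least $\frac12-\delta$ on one of the two targets. On one of them, it also misses the time at which the loss halves by a factor of at least $\sqrt\gamma\exp(\frac12\gamma^{-1/3})$.*

The slow half of Theorem 1 holds for a whole family of targets. For odd $i,j$, set

$$
H_j=(-1)^{(j-1)/2}h_j,\qquad H_{ij}(z)=H_i(z_1)H_j(z_2).
$$

The signs are those of the Taylor series of the sine.

**Theorem 3.** *Let $f^*=\lambda H_{11}-\sum_{\alpha\ne(1,1)}\omega_\alpha H_\alpha$ be a finite sum over pairs of odd indices. Assume $\omega_{ij}=\omega_{ji}\ge0$ and $\omega_{31}\ge\sqrt6\,\lambda>0$. Then, as $\gamma\to0$, the MLP (2) satisfies*

$$
\|f^*-f_t\|^2\ge\sum_\alpha\omega_\alpha^2-o(1)
\qquad\text{uniformly for }t\le\exp(\gamma^{-1/3}).
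$$

Neither the feature ODE nor DPR can produce such a plateau.

**Proposition 4.** *Let $f^*$ be a nonzero polynomial of degree at most $n$. There is $c>0$ such that the following hold as $\gamma\to0$.*

1. *The feature ODE, and DPR truncated at order $n$, both satisfy $\hat{\mathcal L}(t)\le\exp(-c\gamma^nt)$.*
2. *Suppose every nonzero $v_\alpha$ has $1\le|\alpha|\le6$ or $|\alpha|\ge J$, where $J>6$. Then the feature ODE satisfies $2\mathcal L(t)\ge\sum_{|\alpha|\ge J}v_\alpha^2-o(1)$ for $t\le c\gamma^{-J/14}$.*

**Quartic target.** Theorem 3 applies, with $\lambda=1$ and $\omega_{31}=\omega_{13}=\sqrt6$, to

$$
f^*=z_1z_2+\mathrm{He}_3(z_1)z_2+z_1\mathrm{He}_3(z_2)=z_1z_2(z_1^2+z_2^2-5).
$$

The feature ODE and DPR reach any fixed accuracy in time $O(\gamma^{-4})$. The MLP still has at least $\frac{12}{13}-o(1)$ of its initial loss at time $\exp(\gamma^{-1/3})$.

**Finite width.** Draw $N\ge1/\gamma$ independent neurons and include the eight images of each under coordinate reflections and the coordinate swap. For this network, Theorems 1 and 3 hold with probability tending to one (Appendix E).

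## 4 The sign decides where the neurons go

This section is informal, and the proofs are in the appendices.

By symmetry, each neuron contributes $b\sin(u_1z_1)\sin(u_2z_2)$, where $u=\sqrt\gamma\,w$ is its frequency. Neurons start near frequency zero, where they feel only the lowest-degree term of the target. That term sets the sign of $b$, however small its coefficient is.

We build $f_+$ from $\sin(Kz_1)\sin(Kz_2)$ by deleting a long band of Hermite degrees and enlarging the few tiny coefficients below the band. The feature ODE needs a long time to cross this gap. In the MLP, the quadratic term launches a vanishing fraction of the neurons to frequencies of order one. There, high degrees are no longer suppressed by powers of $\gamma$. These neurons continue to $(K,K)$ and fit the target.

For $f_-$, the quadratic term gives the neurons the wrong sign for every other term, so those terms push them back toward the origin. Further progress requires neurons to change sign. We show that the quadratic residual stays positive and decays too slowly to allow this, except on a set of neurons of stretched-exponentially small mass.

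## 5 Outlook & Conclusion

Any extension of the feature ODE to all polynomials satisfying the parity criterion must use the relative signs of their Hermite coefficients. It must also allow plateaus longer than every power of $1/\gamma$, which rules out truncated DPR as well.

Our results are asymptotic, and we have not estimated how small $\gamma$ must be. We do not prove a matching upper bound on the length of the plateau. The proof of the plateau also uses exact symmetry. It leaves open unequal variances, and polynomially wide networks whose neurons are all drawn independently. Sampling fluctuations can matter over long times [14], so the latter case may behave differently.

## A Reduction to one quadrant

In the appendices, $c,C>0$ may depend on the target and the fixed model constants, but not on $\gamma$ or $t$. Notation introduced in Appendices B–D is local to each.

Since $\sigma$ and its derivatives are bounded, Picard iteration gives a unique local solution of (2). The loss is nonincreasing, so $|b|\le Ct$ and the solution is global.

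Our targets are odd in each coordinate and invariant under the coordinate swap. The equations and the initial law are then invariant under the swap and under $(b,w_i)\mapsto(-b,-w_i)$. By uniqueness, $f_t$ has the symmetries of the target. Moreover,

$$
\frac14\sum_{s_1,s_2=\pm1}s_1s_2\,\sigma(s_1u_1z_1+s_2u_2z_2)=-\psi_u(z),
\qquad \psi_u(z):=\sin(u_1z_1)\sin(u_2z_2).
$$

We therefore condition $w(0)$ on the positive quadrant and replace $b$ by $-b$. With $u=\sqrt\gamma\,w$ and $R(u)=\langle f^*-f_t,\psi_u\rangle$, the flow becomes

$$
f_t=\mathbb E[b\psi_u],\qquad \dot b=R(u),\qquad \dot u=\gamma b\nabla R(u),\qquad
\dot{\mathcal L}=-\mathbb E\big[R^2+\gamma b^2|\nabla R|^2\big].
\tag{3}
$$

We will use $\mathbb P(|w(0)|^2>y)=e^{-y}$ and

$$
\|\psi_u\|\le\min(1,|u_1u_2|),\qquad \|\partial_{u_1}\psi_u\|\le|u_2|,\qquad |b|\le\|f^*\|\,t.
\tag{4}
$$

The Hermite generating function gives

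$$
\sin(yz)=e^{-y^2/2}\sum_{j\text{ odd}}\frac{y^j}{\sqrt{j!}}H_j(z).
\tag{5}
$$

## B Learning times of the feature ODE and DPR

This appendix proves Proposition 4.

**Upper bound.** Differentiation verifies the conservation law

$$
a_i^2=a_0^2+\sum_\alpha\alpha_ib_\alpha^2,
\tag{6}
$$

whose single-term version appears in [1]. Thus $a_i\ge a_0$. Modes with $v_\alpha=0$ keep $b_\alpha=0$. It follows that $-\dot{\mathcal L}\ge\sum_\alpha\dot b_\alpha^2\ge c\gamma^n\mathcal L$.

DPR is gradient flow for the model $f=\sum_{\ell\le n}\sqrt{c_\ell/\ell!}\,\langle B_\ell,(Ax)^{\otimes\ell}\rangle$, started from $A=a_0I$ and $B_\ell=0$. The tensors $B_\ell$ stay symmetric. Flatten each $B_\ell$ with $\ell\ge1$ into a matrix with two rows. The gradient equations give $\dot AA^\top=\sum_\ell\ell B_\ell\dot B_\ell^\top$, so

$$
AA^\top=a_0^2I+\sum_\ell\ell B_\ell B_\ell^\top\succeq a_0^2I.
$$

The residual $r=f^*-f$ is a polynomial of degree at most $n$ in $z=(\sqrt\gamma A)^{-1}Ax$. It is therefore the output of a readout $B'$ with $\|B'\|\le C\gamma^{-n/2}\|r\|$. Since $\|r\|^2=\langle B',\dot B\rangle$, we again get $-\dot{\mathcal L}\ge\|\dot B\|^2\ge c\gamma^n\mathcal L$.

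**Lower bound.** Since the loss is nonincreasing, $|\tilde c_\alpha b_\alpha a^\alpha|\le2\|f^*\|$. By (6), $a^\alpha\ge|b_\alpha|^{|\alpha|}$. Hence $|b_\alpha|\le C\gamma^{-3/7}$ whenever $|\alpha|\le6$.

As long as $\sum_{|\alpha|\ge J}b_\alpha^2\le1$, (6) now gives $\sqrt\gamma\,a_i\le C\gamma^{1/14}$. For each target mode with $|\alpha|\ge J$, both $|\dot b_\alpha|$ and $|\tilde c_\alpha b_\alpha a^\alpha|$ are then at most $C\gamma^{J/14}$. The condition therefore persists until time $c\gamma^{-J/14}$, and these modes have output $o(1)$ throughout. ∎

## C Detailed derivation of the plateau

This appendix proves Theorem 3. Put $T=\exp(\gamma^{-1/3})$ and $q=\omega_{31}/\sqrt6\ge\lambda$.

### C.1 The invariant region

Write

$$
s=|u|^2,\qquad \Delta=u_1^2-u_2^2,\qquad \phi=u_1u_2e^{-s/2},\qquad m_\alpha=\langle f_t,H_\alpha\rangle.
$$

By (5), $m_\alpha=\mathbb E[bu^\alpha e^{-s/2}]/\sqrt{\alpha!}$ and

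$$
R=\phi\,(\varepsilon-P),\qquad \varepsilon(t)=\lambda-m_{11},\qquad
P(u)=\sum_{\alpha\ne(1,1)}\frac{\omega_\alpha+m_\alpha}{\sqrt{\alpha!}}\,u^{\alpha-(1,1)}.
$$

Every Hermite coefficient of the residual is at most $\|f^*\|$ in size. So $R=u_1u_2\big(\varepsilon+h(u_1^2,u_2^2)\big)$, where $h$ is symmetric, $h(0,0)=0$, and $h$ is bounded in $C^2([0,1]^2)$ uniformly in $t$ and $\gamma$. There is thus a constant $C_1$ such that, for $u_1,u_2\ge0$ and $s\le\frac12$,

$$
\begin{gathered}
|R-\varepsilon u_1u_2|\le C_1s\,u_1u_2,\qquad |\partial_1R-\varepsilon u_2|\le C_1s\,u_2,\\
|\partial_1R-\partial_2R+\varepsilon(u_1-u_2)|\le C_1s\,|u_1-u_2|.
\end{gathered}
\tag{7}
$$

The same holds with the indices exchanged.

Call a neuron *good* if $s_0:=s(0)\le\gamma^{5/8}$ and $\min_iu_i(0)\ge\exp(-\gamma^{-3/8})$. Let $\mathbb E_g$ denote expectation against the indicator of this event. The other neurons have mass $\zeta\le C\gamma^{-1/2}\exp(-\gamma^{-3/8})$, so $\zeta T^n\to0$ for every fixed $n$.

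Define a clock and a barrier by

$$
\tau(t)=\int_0^t\varepsilon,\qquad
\underline\varepsilon(\tau)=\frac{c_0}{\sqrt{1+\tau}},\qquad
c_0=\min\Big(\frac\lambda4,\frac{q\sqrt\lambda}{16}\Big).
$$

We claim that, for $0<t\le T$ and every good neuron,

$$
\varepsilon>\underline\varepsilon,\qquad s<\tfrac12,\qquad b>0,\qquad u_1,u_2>0,\qquad |\Delta|<\frac{\varepsilon}{2C_1}.
\tag{8}
$$

The claim gives $m_\alpha\ge-C\zeta T$ for all $\alpha$. Summing $(\omega_\alpha+m_\alpha)^2$ over the finitely many $\alpha$ with $\omega_\alpha>0$ then proves the theorem.

The good initial conditions form a compact set, on which $\dot b(0)>0$ by (7). So (8) holds for small $t>0$. Suppose it first fails at $t_1\le T$. Its weak form holds on $[0,t_1]$, and we will show that every inequality is still strict at $t_1$.

On $[0,t_1]$ we have $m_\alpha\ge-C\zeta T$. Hence $\varepsilon\le1.01\lambda$, and for $u_1,u_2\ge0$ with $s\le\frac12$,

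$$
P\ge0.9qs,\qquad \partial_iP\ge1.8qu_i,\qquad u\cdot\nabla P\ge P,\qquad
u_1\partial_1P-u_2\partial_2P=\Pi\Delta\ \text{ with }\ \Pi\ge q.
\tag{9}
$$

To see this, note that the term $qs$ of $P$ satisfies each bound with slack. The rest of $P$ is a combination of symmetric pairs $u_1^iu_2^j+u_1^ju_2^i$, with $i,j$ even and $i+j\ge2$. Each pair contributes a nonnegative amount to $P$, $\partial_iP$, $u\cdot\nabla P-P$ and $\Pi$. A negative coefficient has size at most $C\zeta T/\sqrt{\alpha!}$. Since $\sum_\alpha|\alpha|^2/\sqrt{\alpha!}<\infty$, the slack absorbs all such terms.

### C.2 The quadratic residual stays above the barrier

By (3), $\dot\varepsilon=-\mathbb E[\phi R+\gamma b^2\nabla\phi\cdot\nabla R]$. On good neurons, $\nabla\phi\cdot\nabla P\ge0$. Therefore

$$
\dot\varepsilon\ge\mathbb E_g\big[\phi^2(P-\varepsilon)\big]
+\gamma\,\mathbb E_g\big[b^2|\nabla\phi|^2(P-\varepsilon)\big]-C\zeta T^2.
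\tag{10}
$$

Put $\bar b=(\mathbb E_gb^2)^{1/2}$ and $m=\mathbb E_g[b\phi]$. Then $m=\lambda-\varepsilon+O(\zeta T)\le2\lambda$. Since $P\ge0$, we have $\frac d{dt}\bar b^2\le2\varepsilon m$, and so $\bar b^2\le4\lambda\tau$.

Suppose $\varepsilon=\underline\varepsilon$ at $t_1$. The choice of $c_0$ gives

$$
m\ge\lambda/2,\qquad \varepsilon\bar b\le q\lambda/8.
$$

For the first term of (10), let $X=(\mathbb E_g\phi^2)^{1/2}$. By Cauchy–Schwarz, $X\ge\lambda/(2\bar b)\ge4\varepsilon/q$. Using $P\ge q\phi$, Hölder's inequality and $\bar b\le CT$,

$$
\mathbb E_g[\phi^2(P-\varepsilon)]\ge qX^3-\varepsilon X^2\ge\tfrac34qX^3\ge cT^{-3}.
$$

For the second term, let $Y=(\mathbb E_g[b^2s^2])^{1/2}$, so that $Y\ge\mathbb E_g[bs]\ge2m\ge\lambda$. For $s\le\frac12$,

$$
|\nabla\phi|^2=e^{-s}\big[u_2^2(1-u_1^2)^2+u_1^2(1-u_2^2)^2\big]\in[s/7,\,s].
$$

With (9) and Cauchy–Schwarz, this gives

$$
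\mathbb E_g[b^2|\nabla\phi|^2(P-\varepsilon)]\ge qY^2/8-\varepsilon\bar bY\ge0.
$$

Thus $\dot\varepsilon(t_1)>0$. This is impossible at a first contact with a decreasing barrier.

### C.3 Good neurons keep their signs

Fix a good neuron and put $y=\gamma b^2$. Write time derivatives as $\dot F=2\gamma b\phi\,F'$, where the factor $2\gamma b\phi$ is nonnegative. From (3),

$$
y'=\varepsilon-P,\qquad s'=(2-s)(\varepsilon-P)-u\cdot\nabla P,\qquad
\Delta'=-(\varepsilon-P+\Pi)\Delta.
$$

**The frequency stays small.** By (9), $s'\le(2-s)(1.01\lambda-0.9qs)-1.8qs$. At $s=\frac12$, the right side equals $1.515\lambda-1.575q<0$. It is negative near $\frac12$ too, so $s$ cannot reach $\frac12$.

**Three monotone quantities.** Let $\Omega=|\Delta|e^y$. By (9),

$$
\begin{aligned}
(2y-s)'&\ge s\varepsilon+(1-s)P\ge0,\\
(5y-2s)'&\ge(1+2s)\varepsilon+(1-2s)P\ge0,\\
\Omega'&\le-q\Omega.
\end{aligned}
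$$

Hence $s\le s_0+2y$ and $|\Delta|\le s_0$. If $y$ ever equals $7s_0$, then $5y-2s\ge5s_0$ at that time. In that case $y\ge s_0$ from then on.

**The readout stays positive.** Define $\tau_1$ and $\tau_2$ by

$$
\underline\varepsilon(\tau_1)=30C_1s_0,\qquad \tau_2=\gamma^{-3/8}\sqrt{8/(\gamma s_0)}.
$$

Then $\tau_1\ge cs_0^{-2}\ge c\gamma^{-5/4}$, and $\tau_2/\tau_1\le C\gamma^{-7/8}s_0^{3/2}\le C\gamma^{1/16}\le\frac12$.

Consider the initial period during which $y<7s_0$ and $\tau\le\tau_2$. Here $C_1s\le15C_1s_0\le\varepsilon/2$. By (7), $b,u_1,u_2$ all increase. Assume without loss of generality that $u_2(0)\ge\sqrt{s_0/2}$, and put $Z=u_1+\sqrt\gamma\,b$. Then (7) gives

$$
\dot Z\ge\tfrac12\varepsilon\sqrt\gamma\,u_2Z\ge\varepsilon\sqrt{\gamma s_0/8}\;Z.
$$

Since $Z(0)\ge\exp(-\gamma^{-3/8})$, we would have $Z\ge1$ if the period lasted until $\tau=\tau_2$. But $Z\le7\sqrt{s_0}<1$ throughout the period. So $\tau$ cannot reach $\tau_2$ before $y$ reaches $7s_0$. We conclude that

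$$
b>0\ \text{ on }(0,t_1],\qquad b\ge\sqrt{s_0/\gamma}\ \text{ whenever }\tau\ge\tau_2.
\tag{11}
$$

**The frequency stays off the axes.** The origin is unreachable, because $|\dot u|\le C\gamma|b||u|$. If $u_1=0<u_2$ at $t_1$, then $s=|\Delta|\le\varepsilon/(2C_1)$. By (7) and (11), $\dot u_1>0$. This is impossible at a first hitting time. The other axis is the same.

**The two coordinates stay close.** If $\tau\le\tau_1$, then $|\Delta|\le s_0\le\varepsilon/(30C_1)$, as required. If $\Delta(0)=0$, then $\Delta$ stays zero. So suppose that $\tau>\tau_1$ at $t_1$ and that $\Delta(0)\ne0$.

We have $s=(u_1-u_2)^2+2u_1u_2\le|\Delta|+3\phi$. By (7) and the weak form of (8),

$$
\frac d{dt}\log|u_1-u_2|\le-\gamma b\Big(\frac\varepsilon2-3C_1\phi\Big),
\qquad \frac d{dt}\log\Omega\le-2q\gamma b\phi.
$$

Put $k=2C_1/q$ and $V=|u_1-u_2|\,\Omega^k$. Then $\frac d{dt}\log V\le-\gamma b\varepsilon/2$ and $V(0)\le1$. Also $|\Delta|^{k+1}\le V$, because $u_1+u_2\le1$. By (11) and $\tau_2\le\tau/2$,

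$$
|\Delta|^{k+1}\le\exp\big(-\tfrac14\sqrt{\gamma s_0}\,\tau\big).
$$

Now $\gamma\ge s_0^{8/5}$, and $\tau>\tau_1$ implies $s_0\ge c\tau^{-1/2}$. Hence $|\Delta|\le\exp(-c\tau^{7/20})$. Since $\tau\ge c\gamma^{-5/4}$, this is smaller than $\underline\varepsilon(\tau)/(2C_1)$ for small $\gamma$, uniformly over good neurons.

Every inequality in (8) is therefore strict at $t_1$, a contradiction. ∎

## D Detailed derivation of fast learning

This appendix constructs $f_+$ and proves part 1 of Theorem 1. Fix an odd integer $J>14M$, and put $\eta=\delta/4$ and $A=48/\delta^2$. We choose $\Lambda$, $K$, $D$ and $1/\gamma$ large, in that order. The notation $o_K(1)$ refers to $K\to\infty$. Constants in $O(\cdot)$ bounds involving $K$ or $\rho$ do not depend on $K$, $D$ or $\gamma$.

### D.1 The target

Define

$$
p(y)=\sum_{j\text{ odd}}p_j\frac{y^j}{j!}
:=\Lambda\Big(y+\frac{y^3}6\Big)+\sum_{\substack{J\le j\le D\\ j\text{ odd}}}\frac{y^j}{j!}.
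$$

Choose $\Lambda\ge20$ so that, when $D=\infty$, we have $p'\ge(1-\eta/2)\cosh$ on $[0,\infty)$. This is possible because only finitely many terms of $\sinh$ have been deleted. Set

$$
\chi=e^{-K^2/2}\sum_{j\text{ odd}}p_j\frac{K^j}{\sqrt{j!}}H_j,\qquad f_+(z)=\chi(z_1)\chi(z_2).
$$

The coefficient of $z_1z_2$ in $f_+$ is $\lambda=\Lambda^2K^2e^{-K^2}$. By (5),

$$
\begin{aligned}
\kappa(y,v)&:=\langle\sin(y\,\cdot),\sin(v\,\cdot)\rangle=e^{-(y^2+v^2)/2}\sinh(yv),\\
g(y)&:=\langle\sin(y\,\cdot),\chi\rangle=e^{-(y^2+K^2)/2}p(Ky).
\end{aligned}
$$

Put $k(y)=\kappa(y,K)$. We claim that

$$
\|\chi-\sin(K\cdot)\|\le e^{-K},\qquad
g\ge(1-\eta)k\ \text{ on }[0,K+1],\qquad
g'\ge(1-\eta)k'>0\ \text{ on }[0,K-1].
\tag{12}
$$

First take $D=\infty$. The norm in (12) is $O(K^Je^{-K^2/2})$. Integrating the bound on $p'$ gives $g\ge(1-\eta/2)k$.

Up to a common positive factor, $g'$ and $k'$ equal $Kp'(Ky)-yp(Ky)$ and $K\cosh Ky-y\sinh Ky$. On $[0,K-1]$, the latter lies between $\cosh Ky$ and $K\cosh Ky$. For $y\le1$, the bound $p\le\Lambda\sinh$ gives $g'\ge(1-\eta/2-\Lambda/K)k'$. For $1\le y\le K-1$, we have $g'/k'=1+o_K(1)$, because $p-\sinh$ is a fixed polynomial and $\cosh Ky\ge e^K/2$.

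So (12) holds with slack when $D=\infty$. Truncation changes $g(y)/y$ and $g'(y)$ by at most the norm of the discarded tail. Both $k(y)/y$ and $k'(y)$ have positive lower bounds on their respective intervals. Hence (12) holds for large finite $D$. In particular, $8\mathcal L(0)=1+O(e^{-K})$.

### D.2 The force on a neuron

Let $u^*=(K,K)$, and call $W_\rho=[K-\rho,K+\rho]^2$ the *window*.

**Lemma 5.** *There are $c_1,c_2,r_0>0$, independent of $\gamma$, with the following property. Let $e^{-A}K^{-2}\le\rho\le K^{-2}$, and let $f=\int\psi_v\,d\nu(v)+f^{\rm err}$ with $\|f^{\rm err}\|\le c_2$. Suppose that $\nu$ is a nonnegative measure on $W_\rho$ of mass $B\le1-\delta$, and that $I=\int(v-u^*)\,d\nu$ satisfies $|I|\le\delta\rho/4$. Then, for $u\in(0,K+1]^2$, the function $R(u)=\langle f_+-f,\psi_u\rangle$ satisfies*

- *(F1) $R\ge2c_1u_1u_2$;*
- *(F2) $\operatorname{sign}(K-u_1)\,\partial_1R\ge2c_1u_2$ whenever $|u_1-K|\ge\rho$;*
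- *(F3) $R/(u_1u_2)$ and $\partial_1R/u_2$ are within $\lambda/200$ of $\lambda$ whenever $|u|\le r_0$.*

*The same holds with the indices exchanged.*

*Proof.* By (4), $f^{\rm err}$ changes $R/(u_1u_2)$ and $\partial_1R/u_2$ by at most $c_2$. So it suffices to prove the bounds with slack when $f^{\rm err}=0$. In that case

$$
R(u)=g(u_1)g(u_2)-F(u),\qquad F(u)=\int\kappa(u_1,v_1)\kappa(u_2,v_2)\,d\nu(v).
$$

For $|v-K|\le\rho$ we have

$$
\kappa(y,v)=(1+o_K(1))\,k(y)\ \text{ on }(0,K+1],\qquad
\partial_y\kappa(y,v)=(1+o_K(1))\,k'(y)\ \text{ on }(0,K-1].
\tag{13}
$$

The first estimate holds because $|\partial_v\log\kappa|=|y\coth(yv)-v|\le2K$ and $K\rho\le1/K$. For the second, write $\partial_y\kappa=\kappa\cdot(v\coth(yv)-y)$. Since $0\le\partial_v\log(v\coth yv)\le1/v$, the last factor differs from its value at $v=K$ by $O(\rho)\coth(yK)$. That value is at least $\coth(yK)$.

Now $(1-\eta)^2-B\ge\delta/2$. So (12) and (13) give

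$$
R\ge\tfrac\delta4k(u_1)k(u_2),\qquad\text{and}\qquad
\partial_1R\ge\tfrac\delta4k'(u_1)k(u_2)\ \text{ for }u_1\le K-1.
$$

It remains, for (F2), to consider $\theta=u_1-K$ with $\rho\le|\theta|\le1$. Here $k(u_1)\ge\frac14$ and $v_1\coth(u_1v_1)=v_1+O(e^{-K})$. Also $e^{-K}/\rho=o_K(1)$. Hence

$$
g'(u_1)=-(1+o_K(1))\,\theta\,k(u_1),\qquad
\partial_1F=k(u_1)k(u_2)\big(I_1-B\theta+o_K(1)|\theta|\big).
$$

Therefore

$$
-\operatorname{sign}(\theta)\,\partial_1R
\ge k(u_1)k(u_2)\,|\theta|\,\big(1-\eta-B-\tfrac\delta4-o_K(1)\big)
\ge\tfrac{\delta\rho}4\,k(u_1)k(u_2).
$$

The positive lower bounds on $k(y)/y$ and $k'(y)$ now give (F1) and (F2).

Finally, $g'(0)^2=\lambda$ and $k'(0)^2=\lambda/\Lambda^2\le\lambda/400$. With (13), this gives (F3) for small $r_0$. ∎

### D.3 The trajectory

Put

$$
\ell=\log(1/\gamma),\qquad b_*=\gamma^{-3/5},\qquad T=\frac{\pi}{2\lambda\gamma\sqrt{0.4\,\ell}}.
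$$

For small $\gamma$ we have $T\le1/\gamma$. Call a neuron *good* if $|u(0)|\le1$, and define

$$
\nu_t=\mathbb E\big[(b-b_*)_+\,\delta_u\,;\ \text{good}\big],\qquad
f_t^{\rm err}=f_t-\int\psi_v\,d\nu_t(v).
$$

Let $B(t)$ be the mass of $\nu_t$, and let $I(t)=\int(v-u^*)\,d\nu_t$. The window grows with the mass:

$$
\rho(t)=K^{-2}e^{A(B(t)-1)}.
$$

Let (F) denote (F1)–(F3) weakened by a factor of two, with $c_1$ in place of $2c_1$ and $\lambda/100$ in place of $\lambda/200$. Lemma 5 applies at time zero. Let $t_1\le T$ be the largest time such that $B\le1-\delta$ and (F) hold on $[0,t_1]$. We check the hypotheses of Lemma 5 on this interval.

**Large readouts occur only in the window.** By (F), a good neuron stays in $(0,K+1]^2$ and its readout increases. So $B$ and $\rho$ are nondecreasing. Each coordinate $u_i$ increases while it is below $K-\rho$, and it cannot leave $[K-\rho,K+\rho]$ once inside.

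Before $u_1$ enters this interval, (F2) and the bound $\dot b\le u_1u_2$ from (4) give

$$
\frac d{dt}u_1^2\ge2c_1\gamma b\,u_1u_2\ge c_1\gamma\frac d{dt}b^2.
$$

During that period, $b\le K/\sqrt{c_1\gamma}<b_*$. The same holds for $u_2$, so $\nu_t$ is supported in $W_\rho$.

**The remaining output is negligible.** The cooperative system $\dot\beta=\mu a^2$, $\dot a=\mu a\beta$, with $\beta(0)=0$, has the solution

$$
a(t)=\frac{a(0)}{\cos(\mu a(0)t)},\qquad \beta(t)=a(0)\tan(\mu a(0)t).
\tag{14}
$$

While $|u|\le r_0$, (F3) makes $(\beta,a)=(b,|w|/\sqrt2)$ a subsolution for $\mu=1.01\lambda\gamma$. If $|w(0)|^2\le2\ell/3$, then $\mu a(0)T\le0.93\cdot\pi/2$. Such a neuron therefore keeps $b,|w|\le C\sqrt\ell$, and it stays inside $|u|\le r_0$.

The other good neurons have mass at most $\gamma^{2/3}$. The neurons that are not good have mass $e^{-1/\gamma}$. By (4),

$$
\|f_t^{\rm err}\|\le C\gamma\ell^{3/2}+b_*\gamma^{2/3}+Te^{-1/\gamma}\longrightarrow0.
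$$

For small $\gamma$, this is at most $\min(c_2,e^{-K})$.

**The mass stays centered.** For $u,v$ within distance one of $u^*$,

$$
4\langle\psi_u,\psi_v\rangle=e^{-|u-v|^2/2}+O(e^{-K}),
$$

and this estimate may be differentiated twice. Hence, for $u\in W_\rho$,

$$
4R(u)=e^{-|u-u^*|^2/2}-\int e^{-|u-v|^2/2}\,d\nu_t(v)+O(e^{-K}),
\tag{15}
$$

with the corresponding estimate for $\nabla R$. In particular,

$$
4R(u^*)\ge1-B-O(e^{-K}),\qquad 4\nabla R(u^*)=-I+O(\rho^3).
$$

At $u=u^*$, the functions $2\psi_u$, $2\partial_{u_1}\psi_u$ and $2\partial_{u_2}\psi_u$ are orthonormal up to $O(e^{-K})$. Bessel's inequality, with $|I|\le2\rho$ and $e^{-K}\le\rho^4$, gives

$$
8\mathcal L\ge(1-B)^2+|I|^2-O(\rho^4).
\tag{16}
$$

For an upper bound, (15) shows that $4R\ge1-B-2\rho^2>0$ on the window. The function $B$ is Lipschitz, and $\dot B=\mathbb E[R\,;\ \text{good},\ b>b_*]$ almost everywhere. By (3),

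$$
-8\dot{\mathcal L}\ge2(1-B-2\rho^2)\dot B.
$$

Integrating, and using $\int\rho^2\,dB\le\rho^2/(2A)$, we get

$$
8\mathcal L\le(1-B)^2+\frac{2\rho^2}A+O(e^{-K}).
\tag{17}
$$

Together, (16) and (17) give $|I|^2\le3\rho^2/A=(\delta\rho/4)^2$.

Lemma 5 therefore applies at $t_1$. Its slack lets (F) persist slightly longer, because $f_t$ and $\rho(t)$ are continuous and $\partial_1R/u_2$ is uniformly Lipschitz in $u_1$. So either $B(t_1)=1-\delta$ or $t_1=T$.

**Enough neurons arrive in time.** Suppose $t_1=T$. Consider the neurons with both coordinates of $w(0)$ in $[\sqrt{0.45\ell},\sqrt{0.45\ell}+1]$. They are good and have mass $\gamma^{0.9+o(1)}$.

While $|u|\le r_0$, (F3) shows that $(b,w_1,w_2)$ dominates $(\beta,a,a)$, where (14) is taken with $\mu=0.99\lambda\gamma$ and $a(0)=\sqrt{0.45\ell}$. That solution blows up before $0.96T$. So each of these neurons reaches $|u|=r_0$ by time $0.96T$.

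Until it does, (F3) shows that the derivatives of $u_1^2$ and $u_2^2$ are within a factor of two of each other. Since $u(0)\to0$, both coordinates are at least $r_0/2$ on arrival, and they remain so afterward. By (F1), $b(T)\ge cT\ge2b_*$. Hence

$$
B(T)\ge\gamma^{0.9+o(1)}\,T\longrightarrow\infty,
$$

which contradicts $B\le1-\delta$.

Thus $B(t_1)=1-\delta$ for some $t_1<T\le1/\gamma$. By (17), $\hat{\mathcal L}(t_1)\le\delta^2+o_K(1)\le\delta$. The loss is nonincreasing, so this bound holds at all later times. ∎

## E Assembling Theorem 1

Take $f_+$ and $\lambda$ from Appendix D, and set $f_-=f_+-2\lambda z_1z_2$. Since $\lambda=o_K(1)$ and $\|f_+\|=\frac12+o_K(1)$, we have $\|f_+-f_-\|\le\delta\|f_+\|$ for large $K$. Part 1 was proved in Appendix D.

For part 2, the target $-f_-$ has the form required by Theorem 3, with $\omega_{31}=\lambda K^2/\sqrt6\ge\sqrt6\,\lambda$. Negating the target does not change the loss curve. So, until time $\exp(\gamma^{-1/3})$, the relative loss on $f_-$ is at least $1-\lambda^2/\|f_+\|^2-o(1)\ge1-\delta$.

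For part 3, the two ODE curves agree by sign-blindness. The four nonzero coefficients of degree at most six are $o_K(1)$, and every other nonzero coefficient has degree above $J>14M$. Proposition 4 gives both bounds, with $M'=\deg f_++1$. ∎

**Finite width.** The proofs use the initial law only through its symmetry and the masses of four sets of neurons. Consider the symmetrized sample described in Section 3. By Markov's inequality, the following hold with probability tending to one:

- the exceptional mass in Appendix C is at most $\sqrt\zeta$;
- the mass with $|u(0)|>1$ is at most $e^{-1/(2\gamma)}$;
- the mass with $|w(0)|^2>2\ell/3$ is at most $\gamma^{0.65}$.

These weaker bounds suffice wherever the original ones were used. The number of draws in the set used at the end of Appendix D is binomial, with mean at least $\gamma^{-0.1+o(1)}$. It exceeds half its mean with probability tending to one. Both proofs therefore apply to the empirical law. ∎
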